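\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\KD}{\mathrm{KD}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\minisection}[1]{\medskip\noindent\textbf{#1}.}

\title{An Elementary Proof of Consistent Distributed Ranking\\ via Kernel Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When reference data are spread over several clients, a generative model can be scored against the pooled data or by averaging the clients' scores. Wang, Farnia, Lin, Shen, and Yu proved that, for every kernel distance (KD), these two scores differ by an explicit constant independent of the model, so they rank models identically. The KD score is defined as a supremum over test functions, and existing arguments start from a closed form for this supremum, obtained through kernel mean embeddings. In this work, we prove the full theorem without evaluating the supremum. We split the clients' test functions into their average and their deviations from it, and observe that the model interacts only with the average. The proof uses the maximum of a scalar quadratic and the expansion of one square. It needs no mean embedding, representation theorem, or barycenter identity.
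\end{abstract}

\section{Introduction}

Deep generative models are commonly compared by their distance to a reference distribution. Two standard choices are the Fr\'echet distance (FD) of \citet{heusel} and the kernel distance (KD) of \citet{binkowski}, which is the squared maximum mean discrepancy (MMD). In a distributed setting, the reference distribution is a mixture of client distributions, and the clients may be unwilling to pool their data. A server can still average the scores they report. The question is whether this average, called KD-avg, orders models in the same way as the pooled score, called KD-all.

The main theorem of \citet[Theorem~1]{wang} answers this question for every kernel: KD-avg exceeds KD-all by the average distance between the clients and their mixture. Their proof has two stages. First, each distribution is represented by a vector in a Hilbert space, so that KD becomes a squared distance between vectors. Second, the barycenter identity for squared distances is applied to these vectors. Both stages are quoted as standard facts, and the first rests on the Riesz representation theorem.

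In this work, we remove the first stage and replace the second by a change of variables. The average of the clients' scores is a single optimization problem with one test function per client. After centering these functions, the problem separates into two independent parts. One is KD-all, and the other does not contain the model. Our contributions are the following:
\begin{itemize}
\item We prove the theorem of \citet{wang}, including the value of the constant, in a few lines from their definition of KD and without invoking any result about kernels or Hilbert spaces.
\item We show by exact examples that the inner product, which is the only geometric input of the proof, cannot be replaced by an arbitrary norm, and that the analogous decomposition fails for FD.
\end{itemize}

\section{Related Work}

The arguments known to us for this identity and its close relatives fall into two groups. 1) Embedding arguments apply the classical variance decomposition to kernel mean embeddings. The proof of \citet{wang} is of this kind. The consequence that the mixture is a barycenter for the squared MMD appears earlier in \citet[Proposition~2]{cohen}, and the decomposition itself extends to Bregman divergences \citep{banerjee}. 2) Scoring-rule arguments write the distance as a combination of three kernel integrals, which is the divergence of a kernel score \citep{gneiting}, and use the linearity of the expected score in the data distribution. \citet[Propositions~3.1 and~5.1]{kruger} gives closely related results for pooled forecasts in this framework. His Proposition~5.1 is, up to normalization, the identity for a point-mass model. To reach the supremum that defines KD, both groups need the closed forms in \citet[Lemmas~3, 4, and~6]{gretton}.

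Another line of work writes squared discrepancies as unconstrained suprema with a quadratic penalty. See \citet[Proposition~1]{mroueh} for kernel Sobolev discrepancies, and \citet{caucheteux} and the references there for the squared MMD. Our first step is this known formula, which we derive by scaling alone. Families of test functions that sum to zero also occur in the dual of the Wasserstein barycenter problem \citep{agueh}. Centering to cancel a cross term and fixing a constant by evaluating at the mean are both familiar from the analysis of variance. We claim none of these ideas. Our contribution is to combine them into a proof that bypasses the closed forms, which we have not seen done elsewhere.

\section{Preliminaries}

Let $k:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$ be a positive semidefinite kernel, and let $\cH$ be its reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $Pf:=\mathbb{E}_{X\sim P}[f(X)]$ and $(P-Q)f:=Pf-Qf$. As in \citet{wang}, the kernel distance is
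\begin{equation}\label{eq:def}
\KD(P,Q)\,:=\,\sup_{f\in\cH,\ \|f\|\le 1}\bigl((P-Q)f\bigr)^2 .
\end{equation}
This definition presupposes that the expectations exist, so throughout the paper a \emph{distribution} is one under which every $f\in\cH$ is integrable. Finite mixtures preserve this property, and we assume nothing else. It is immediate from \eqref{eq:def} that $\KD(P,Q)=\KD(Q,P)$ and $\KD(P,P)=0$.

\section{Ranking of Generative Models in Distributed Contexts}

Consider $m$ clients with distributions $P_1,\ldots,P_m$ and weights $\lambda_i\ge0$ that sum to one. Clients of weight zero are omitted from all sums. Let $\widehat P:=\sum_i\lambda_iP_i$ be the pooled distribution. For a distance $\cD$ and a model with distribution $Q$, the two aggregate scores are as follows:
\begin{enumerate}
\item \textbf{Pooled score:} $\cD_{\all}(Q):=\cD(\widehat P,Q)$.
\item \textbf{Average score:} $\cD_{\avg}(Q):=\sum_i\lambda_i\,\cD(P_i,Q)$.
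\end{enumerate}

\subsection{KD-based Ranking without Mean Embeddings}

We now state the theorem. The Appendix contains its complete proof.

\begin{theorem}[\citealp{wang}]\label{thm:kd}
For every kernel, all client distributions and weights, and every model distribution $Q$,
\begin{equation}\label{eq:main}
\KD_{\avg}(Q)\,=\,\KD_{\all}(Q)+\sum_{i=1}^m\lambda_i\,\KD(\widehat P,P_i).
\end{equation}
In particular, any two models $Q,Q'$ with finite scores satisfy
\[
\KD_{\avg}(Q)-\KD_{\avg}(Q')\,=\,\KD_{\all}(Q)-\KD_{\all}(Q'),
\]
so KD-avg and KD-all give the same ranking.
\end{theorem}

The idea is that client $i$ chooses its own test function $f_i$, while all clients test the same model. Hence $Q$ enters the joint objective only through $\sum_i\lambda_iQf_i=Q(\sum_i\lambda_if_i)$. Optimizing the average test function gives KD-all. Optimizing the deviations from that average adds the same amount for every model.

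\minisection{Comparison with Existing Proofs}
Written out from the definition \eqref{eq:def}, the embedding proof has five steps:
\begin{enumerate}
\item Show that $f\mapsto Pf$ is continuous on $\cH$, usually from the reproducing property and a moment bound.
\item Use the Riesz representation theorem, and hence completeness, to obtain $\mu_P\in\cH$ with $Pf=\langle\mu_P,f\rangle$.
\item Use Cauchy--Schwarz and its equality case to get $\KD(P,Q)=\|\mu_P-\mu_Q\|^2$.
\item Check that $\mu_{\widehat P}=\sum_i\lambda_i\mu_{P_i}$.
\item Prove the barycenter identity by centering and expanding a square.
\end{enumerate}
The scoring-rule proof uses the first three steps and then converts $\|\mu_P-\mu_Q\|^2$ into kernel integrals. Our proof also centers and expands one square, but it does so on the test functions, which already lie in $\cH$. The first four steps then disappear. In their place we use the scalar fact $\max_t(2ta-t^2)=a^2$ and the substitution $Q=\widehat P$. The simplification is this removal of the functional analysis. A reader who takes a closed form of KD for granted already has an algebraic proof that is no longer than ours.

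\begin{remark}\label{rem:general}
The kernel never appears in the proof. The same lines prove \eqref{eq:main}, as an identity in $[0,\infty]$, for any real inner product space $\cH$ of integrable functions. The space need not be complete, and neither point evaluations nor expectations need be continuous on it.
\end{remark}

\section{Exact Examples Beyond KD}

The following two examples mark the limits of the argument. The proof of Theorem~\ref{thm:kd} does not depend on them.

\minisection{General norms}
Replace $\cH$ in \eqref{eq:def} by the functions on three points with the supremum norm, so that $\cD(P,Q)=\|P-Q\|_1^2$. Take equally weighted clients $P_1=(1,0,0)$ and $P_2=(0,1,0)$, and models $Q=(1,0,0)$ and $Q'=(\frac27,\frac27,\frac37)$. Then
\[
\cD_{\avg}(Q)=2<\tfrac{100}{49}=\cD_{\avg}(Q'),
\qquad
\cD_{\all}(Q)=1>\tfrac{36}{49}=\cD_{\all}(Q').
\]
The rankings are opposite, so Remark~\ref{rem:general} does not extend to all normed spaces.

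\minisection{Fr\'echet distance}
For centered distributions with covariances $C$ and $C'$, the FD score is $\mathrm{Tr}\bigl(C+C'-2(CC')^{1/2}\bigr)$. Part~2 of Theorem~2 in \citet{wang} states an analogue of \eqref{eq:main} in which $\widehat P$ is replaced by the Gaussian Wasserstein barycenter $\widetilde P$, whose covariance solves $\widetilde C=\sum_i\lambda_i(\widetilde C^{1/2}C_i\widetilde C^{1/2})^{1/2}$. This analogue does not hold in general. Take two equally weighted centered Gaussian clients with $C_1=\mathrm{diag}(1,49)$ and $C_2=\mathrm{diag}(49,1)$, so that $\widetilde C=16I$. Let $Q$ be centered with covariance $vv^\top$, where $v=(1,1)^\top/\sqrt2$. Since $\mathrm{Tr}\bigl((Cvv^\top)^{1/2}\bigr)=(v^\top Cv)^{1/2}$, we get
\[
\FD_{\avg}(Q)=50+1-10=41,
\qquad
\FD(\widetilde P,Q)+\sum_i\lambda_i\,\FD(\widetilde P,P_i)=25+18=43 .
\]
This has no bearing on their theorem for KD.

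\section{Conclusion}

We gave a direct proof that averaging the clients' kernel distances preserves the centralized ranking of generative models. The gap between the two scores is constant because the model is tested only against the average of the clients' test functions. This can be read from the optimization problem that defines the scores, without solving it or embedding any distribution.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:kd}}

If $\cH=\{0\}$, all scores vanish. Otherwise, write each $f\in\cH$ as $tu$ with $t\in\mathbb{R}$ and $\|u\|=1$. Since $\max_t(2ta-t^2)=a^2$,
\begin{equation}\label{eq:pen}
\sup_{f\in\cH}\bigl[2(P-Q)f-\|f\|^2\bigr]
\,=\,\sup_{\|u\|=1}\bigl((P-Q)u\bigr)^2
\,=\,\KD(P,Q).
\end{equation}
Let $Z$ be the set of tuples $g=(g_1,\ldots,g_m)\in\cH^m$ with $\sum_i\lambda_ig_i=0$. For every distribution $Q$,
\begin{align*}
\KD_{\avg}(Q)
\,&\stackrel{(a)}{=}\,\sup_{f\in\cH,\ g\in Z}\ \sum_i\lambda_i\bigl[2(P_i-Q)(f+g_i)-\|f+g_i\|^2\bigr]\\
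&\stackrel{(b)}{=}\,
\underbrace{\sup_{f\in\cH}\bigl[2(\widehat P-Q)f-\|f\|^2\bigr]}_{=\,\KD_{\all}(Q)\text{ by \eqref{eq:pen}}}
\;+\;
\underbrace{\sup_{g\in Z}\ \sum_i\lambda_i\bigl[2P_ig_i-\|g_i\|^2\bigr]}_{=:\,c}.
\end{align*}
Step $(a)$ applies \eqref{eq:pen} to each client with its own test function $f_i$. Every tuple $(f_i)$ has the form $(f+g_i)$ with $g\in Z$, by taking $f=\sum_i\lambda_if_i$. Step $(b)$ expands the bracket. The two omitted terms, $-2Q(\sum_i\lambda_ig_i)$ and $-2\langle f,\sum_i\lambda_ig_i\rangle$, are zero, and $f$ and $g$ vary independently. Every supremum is nonnegative because the zero function is allowed, so both steps are valid in $[0,\infty]$.

The quantity $c$ does not involve $Q$. Setting $Q=\widehat P$, where $\KD_{\all}$ vanishes, gives
\[
c\,=\,\KD_{\avg}(\widehat P)\,=\,\sum_i\lambda_i\,\KD(\widehat P,P_i),
\]
which proves \eqref{eq:main}. If $Q$ and $Q'$ have finite scores, then $c$ is finite, and subtracting \eqref{eq:main} for $Q'$ from \eqref{eq:main} for $Q$ gives the ranking statement. \qed

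\end{document}
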